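# A Short Convergence Proof for Byzantine-Resilient Distributed Observers on Strongly (3f+1)-Robust Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a noiseless discrete-time LTI system is observed by a fixed, synchronous, directed sensor network in which each regular node has at most $f$ Byzantine neighbors. Mitra and Sundaram proved that their local-filtering observer lets every regular node recover the state asymptotically, provided that for each unstable eigenvalue the network is strongly $(3f+1)$-robust with respect to the nodes that detect it. We give a short proof of this theorem for the same algorithm, with arbitrary spectrum and with attacks allowed during both design and estimation. At a node that filters, the error is at most a constant times the previous error of a single regular neighbor. Following such neighbors backward in time leads to a node that observes the mode itself. This replaces the layered subgraphs of the original proof, the results on their structure, and the induction over their levels.

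## 1 Introduction

When a large plant is monitored by many sensors, each sensor typically sees only part of the state and must learn the rest from its neighbors. If some neighbors are compromised, and the plant is unstable, even a small false signal can make the resulting errors diverge. Mitra and Sundaram [1] designed a distributed observer that withstands such attacks. Their main result [1, Theorem 6] concerns noiseless LTI plants and fixed synchronous networks. It says that strong $(3f+1)$-robustness, with respect to the nodes detecting each unstable eigenvalue, suffices against every $f$-local Byzantine adversary. The purpose of this paper is to prove that theorem more simply. Results of [1] are numbered as in its arXiv version.

**Related Work:** The proof in [1] is organized around Mode Estimation Directed Acyclic Graphs (MEDAGs). These are subgraphs whose regular nodes split into suitable levels for every admissible adversarial set. The proof draws on [2] for the structure of these subgraphs and on [3] for the local observers.

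MEDAGs also underlie the extensions to lossy links [4], to trusted and diverse nodes [5], and to spoofing [6], as well as the account in the survey [7]. The analyses in [4–6] assume real, distinct eigenvalues, and [4, 5] do not treat attacks during the design phase. A different algorithm, based on freshness indices, is studied in [8]. We know of no proof of the full theorem other than the one in [1].

**Contributions:** We bound the error of a regular node directly by an earlier error of one regular source node. The main step is a one-sided pigeonhole argument (Lemma 2), which lets us follow a single path instead of controlling a whole level of the network. We also construct the local observers by one polynomial identity, which covers real, complex and repeated eigenvalues together (Lemma 1). The only results we quote are three textbook facts of linear algebra and linear systems, stated in Section 3.1.

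**Comparison with the original proof:** The table shows what becomes of each part of the argument in [1].

| In [1] | Here |
|---|---|
| Local observers (Lemmas 1 and 2, with the construction deferred to [3]) | Lemma 1, proved in full |
| MEDAGs, acyclicity and the partition into levels (Definition 8, Propositions 2 and 3 from [2], Theorem 5) | Only the fact that a regular parent activates before its child |
| Error dynamics, a two-case convex hull argument, and induction on levels (Theorem 4, Appendix B) | Lemma 2, applied along one path |
| Repeating that argument when the design phase is attacked (Remark 7) | Not needed |
| Termination of the design phase (Lemma 3) | The same count |

Several ingredients are due to others. The algorithm, the graph condition, the termination count and the use of the activation order come from [1, 2]. The count also bounds the number of rounds, as noted in [5]. The principle that values surviving a trimming step are controlled by regular values is classical [9–11]. Observers on the quotient by the unobservable subspace are standard; see, for example, [12].

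**Notation:** The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes. The neighbors of node $i$ are the nodes that can transmit to it, and they form the set $\mathcal N_i$. We write $\|\cdot\|$ for the maximum norm on vectors and for the matrix norm it induces. An eigenvalue $\lambda$ is unstable if $|\lambda|\ge1$.

## 2 System and Attack Model

**System Model:** The plant and the measurement of node $i$ are

$$
x[k+1]=Ax[k],\qquad y_i[k]=C_ix[k], \tag{1}
$$

where $x[k]\in\mathbb R^n$ and the matrices are real. The graph is time-invariant and communication is synchronous. Node $i$ keeps an estimate $\hat x_i[k]$ of $x[k]$.

**Adversary Model:** An unknown set $\mathcal A\subset\mathcal V$ of nodes is Byzantine. Its members know everything and may collude. At any time they may stay silent or send arbitrary messages, including different messages to different recipients. The nodes in $\mathcal R=\mathcal V\setminus\mathcal A$ follow the algorithm and are called regular.

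**Definition 1 ($f$-local set).** The set $\mathcal A$ is *$f$-local* if $|\mathcal N_i\cap\mathcal A|\le f$ for every $i\in\mathcal R$.

**Problem 1 (Resilient Distributed State Estimation).** Find rules for the regular nodes under which $\hat x_i[k]-x[k]\to0$ for every $i\in\mathcal R$, whichever $f$-local set is Byzantine and however it behaves.

## 3 Resilient Distributed State Estimation

### 3.1 Preliminaries

We use the following standard facts.

- *Real Jordan form* [13, Theorem 3.4.1.5]. There is a real invertible $T$ with $T^{-1}AT=\operatorname{diag}(M_1,\dots,M_\gamma)$. There is one block for each real eigenvalue or conjugate pair, and the spectrum of $M_j$ is $\{\lambda_j,\bar\lambda_j\}$.
- *Observable decomposition* [14]. Let $U=\bigcap_{t\ge0}\ker(C_iA^t)$, an $A$-invariant subspace of $\ker C_i$. If $Q$ has full row rank and kernel $U$, then $QA=FQ$ and $C_i=HQ$ for an observable pair $(F,H)$.
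- *Output injection* [14]. If $(F,H)$ is observable, there is an $L$ such that all eigenvalues of $F-LH$ have modulus less than $1$.

Let $P_j$ be the $j$-th block of rows of $T^{-1}$, and put $z^{(j)}[k]=P_jx[k]$. Then

$$
P_jA=M_jP_j,\qquad z^{(j)}[k+1]=M_jz^{(j)}[k]. \tag{2}
$$

A regular node $i$ keeps an estimate $\hat z_i^{(j)}[k]$ of each block, with error $e_i^{(j)}[k]=\hat z_i^{(j)}[k]-z^{(j)}[k]$.

**Definition 2 (Source nodes).** If $\lambda_j$ is unstable, its set of *sources* is

$$
\mathcal S_j=\left\{i\in\mathcal V:\ \operatorname{rank}\begin{bmatrix}A-\lambda_jI\\ C_i\end{bmatrix}=n\right\}.
$$

Otherwise $\mathcal S_j=\mathcal V$. We write $\Omega_U(A)$ for the set of $\lambda_j$ with $\mathcal S_j\ne\mathcal V$.

**Lemma 1.** *Using only its own measurements, each regular node $i$ can run a Luenberger observer such that, from any initial condition,*

$$
e_i^{(j)}[k]\to0\quad\text{whenever } i\in\mathcal S_j. \tag{3}
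$$

*Proof.* If $|\lambda_j|<1$, the zero-gain observer $\hat z_i^{(j)}[k+1]=M_j\hat z_i^{(j)}[k]$ suffices. For the other blocks, take $U,Q,F,H,L$ as above and run

$$
\xi[k+1]=F\xi[k]+L\,(y_i[k]-H\xi[k]).
$$

The error $\xi[k]-Qx[k]$ is multiplied by $F-LH$ at each step, so it tends to zero.

Let $\lambda_j$ be unstable with $i\in\mathcal S_j$. Let $q$ be the characteristic polynomial of $A$ restricted to $U$, with $q=1$ if $U=\{0\}$. Then $q(\lambda_j)\ne0$, since otherwise $C_i$ would annihilate a (possibly complex) eigenvector of $A$ for $\lambda_j$. As $q$ is real, $q(\bar\lambda_j)\neq0$ too, so $q(M_j)$ is invertible. For $u\in U$, equation (2) and the Cayley–Hamilton identity give

$$
q(M_j)P_ju=P_j\,q(A)u=0 .
$$

Thus $P_j$ vanishes on $U=\ker Q$, and $P_j=K_jQ$ for some matrix $K_j$. The estimate $\hat z_i^{(j)}[k]=K_j\xi[k]$ satisfies (3). ∎

### 3.2 The Estimation Scheme

The following is the scheme of [1, Section 6.1]. Step 2 is Algorithm 1 of that paper, and Step 4 is its Local-Filtering based Resilient Estimation rule.

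1. **Coordinates.** All regular nodes use the same $T$. Node $i$ obtains $\hat x_i[k]$ by stacking its estimates $\hat z_i^{(j)}[k]$ and multiplying by $T$.

2. **Design phase.** This is run for each $\lambda_j\in\Omega_U(A)$. The sources *activate* in round $0$. A node sends "1" along its outgoing edges when it activates, and at no other time. The message is available in the next round. A non-source $i$ activates as soon as it holds a "1" from at least $2f+1$ distinct neighbors. The neighbors it has heard from by then are its *parents* for $\lambda_j$, and they never change.

3. **Estimation at sources.** A node $i\in\mathcal S_j$ estimates $z^{(j)}[k]$ with a local observer satisfying (3).

4. **Estimation at other nodes.** At time $k$, a node $i\notin\mathcal S_j$ collects its parents' estimates of $z^{(j)}[k]$, replacing missing or non-real entries by $0$. In each coordinate it discards the $f$ largest and the $f$ smallest entries, breaking ties arbitrarily. At least one entry is retained. It takes a convex combination of the retained entries in each coordinate, obtaining a vector $\bar z_i^{(j)}[k]$, and sets

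$$
\hat z_i^{(j)}[k+1]=M_j\,\bar z_i^{(j)}[k]. \tag{4}
$$

Time $k$ is counted from the start of estimation, and the initial estimates are arbitrary. The convex weights may vary with the node, the coordinate and the time. The adversaries may misbehave in every step.

## 4 Analysis of the Estimation Scheme

We first show that, at each time, one regular parent accounts for the whole error of a filtering node.

**Lemma 2.** *Let $\mathcal A$ be $f$-local, and let $i\notin\mathcal S_j$ be a regular node that has activated for $\lambda_j$. For every $k\ge0$, node $i$ has a regular parent $l$, which may depend on $k$, such that*

$$
\|e_i^{(j)}[k+1]\|\le\|M_j\|\,\|e_l^{(j)}[k]\|. \tag{5}
$$

*Proof.* Among all entries retained at time $k$, over all coordinates, choose an entry $v$ farthest from the true value $\zeta$ of its coordinate. Since the weights are convex,

$$
\|\bar z_i^{(j)}[k]-z^{(j)}[k]\|\le|v-\zeta| .
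$$

In that coordinate, consider $v$ together with the $f$ entries discarded on its side: the largest ones if $v\ge\zeta$, and the smallest ones otherwise. All of these are at distance at least $|v-\zeta|$ from $\zeta$. They come from $f+1$ distinct parents, so one comes from a regular parent $l$. Hence $|v-\zeta|\le\|e_l^{(j)}[k]\|$. Finally, (2) and (4) give $e_i^{(j)}[k+1]=M_j(\bar z_i^{(j)}[k]-z^{(j)}[k])$, and (5) follows. ∎

The graph condition is needed only to make every regular node activate.

**Definition 3 (Strong $r$-robustness [1]).** The graph $\mathcal G$ is *strongly $r$-robust with respect to $\mathcal S$* if every non-empty $\mathcal C\subseteq\mathcal V\setminus\mathcal S$ contains a node with at least $r$ neighbors outside $\mathcal C$.

We can now prove the main result, which is [1, Theorem 6].

**Theorem 1.** *For the model of Section 2, suppose that $\mathcal G$ is strongly $(3f+1)$-robust with respect to $\mathcal S_j$ for every $\lambda_j\in\Omega_U(A)$. Then the scheme of Section 3.2 solves Problem 1. This holds for all convex weights and all local observers satisfying (3), and such observers exist.*

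*Proof.* The observers exist by Lemma 1. Fix an $f$-local set $\mathcal A$ and its behavior in both phases. By Step 1, it suffices to show that $e_i^{(j)}[k]\to0$ for every $j$ and every $i\in\mathcal R$. If $\mathcal S_j=\mathcal V$, this is (3). So let $\lambda_j\in\Omega_U(A)$.

*Every regular node activates.* Let $\mathcal C$ be the set of regular nodes still inactive after round $t\ge0$. It contains no source. If it is non-empty, one of its nodes has at least $3f+1$ neighbors outside $\mathcal C$. At least $2f+1$ of these are regular, and so have already sent "1". That node therefore activates in round $t+1$. Hence all regular nodes are active by round $N$.

*Every error traces back to a source.* Start at a regular node $i$ at a time $k\ge N$. While the current node is not a source, move to the regular parent given by Lemma 2 and go back one time step. A regular parent activates strictly before its child, so no node is visited twice. The walk therefore stops at a regular source after fewer than $N$ moves. Applying (5) at each move gives

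$$
\|e_i^{(j)}[k]\|\ \le\ \max_{s\in\mathcal S_j\cap\mathcal R}\ \max_{0\le d<N}\ \|M_j\|^{d}\,\|e_s^{(j)}[k-d]\|. \tag{6}
$$

By (3), the right side is a maximum of finitely many sequences that tend to zero. ∎

**Remark 1.** The right side of (6) involves neither the weights nor the adversaries' messages. Thus, under the hypotheses of Theorem 1, convergence is uniform over both. If the regular sources of a block have errors $O(\rho^k)$ with $0<\rho<1$, then so do all regular nodes for that block. If those source errors vanish from time $k_0$ on, then all regular errors for that block vanish from time $k_0+N$ on. For real, distinct eigenvalues, an exponential bound was derived by induction on levels in [4, Theorem 1].

**Remark 2.** Suppose that the adversaries follow the rules during the design phase. In the activation argument, take $\mathcal C$ to be the set of all inactive nodes. Every node outside $\mathcal C$ has then sent "1", so strong $(2f+1)$-robustness is enough. The rest of the proof is unchanged, and we recover the sufficiency half of [1, Theorem 7].

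## 5 Conclusions

We reproved that the observer of [1] tolerates any $f$-local Byzantine adversary, for a noiseless LTI plant and a fixed synchronous network that is strongly $(3f+1)$-robust with respect to each source set. Robustness ensures that every regular non-source acquires parents. Trimming bounds its error in terms of the error of one regular parent, and the activation order leads from there to a source in fewer than $N$ steps.

## References

[1] A. Mitra and S. Sundaram. Byzantine-resilient distributed observers for LTI systems. *Automatica*, 108:108487, 2019. arXiv:1802.09651.

[2] A. Mitra and S. Sundaram. Secure distributed observers for a class of linear time invariant systems in the presence of Byzantine adversaries. In *Proceedings of the IEEE Conference on Decision and Control*, pages 2709–2714, 2016.

[3] A. Mitra and S. Sundaram. Distributed observers for LTI systems. *IEEE Transactions on Automatic Control*, 2018. arXiv:1608.01429.

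[4] A. Mitra and S. Sundaram. Secure distributed state estimation of an LTI system over time-varying networks and analog erasure channels. In *Proceedings of the American Control Conference*, pages 6578–6583, 2018. arXiv:1801.08912.

[5] A. Mitra, F. Ghawash, S. Sundaram, and W. Abbas. On the impacts of redundancy, diversity, and trust in resilient distributed state estimation. arXiv:2001.07056, 2020.

[6] M. Safi. A filtering approach for resiliency of distributed observers against smart spoofers. arXiv:1909.04172, 2019.

[7] M. Pirani, A. Mitra, and S. Sundaram. A survey of graph-theoretic approaches for analyzing the resilience of networked control systems. arXiv:2205.12498, 2022.

[8] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram. Distributed state estimation over time-varying graphs: Exploiting the age-of-information. arXiv:2001.07006, 2020.

[9] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl. Reaching approximate agreement in the presence of faults. *Journal of the ACM*, 33(3):499–516, 1986.

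[10] N. H. Vaidya, L. Tseng, and G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. In *Proceedings of the ACM Symposium on Principles of Distributed Computing*, pages 365–374, 2012.

[11] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE Journal on Selected Areas in Communications*, 31(4):766–781, 2013.

[12] L. Wang, J. Liu, A. S. Morse, and B. D. O. Anderson. A distributed observer for a discrete-time linear system. In *Proceedings of the IEEE Conference on Decision and Control*, 2019.

[13] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2012.

[14] J. P. Hespanha. *Linear Systems Theory*. Princeton University Press, 2009.
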